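# How predictable is time varying regression with hidden linear dynamics?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear regression with Gaussian covariates whose $d$ coefficients follow a hidden linear dynamical system, and we ask how well the labels can be forecast once the dynamics are known. We prove an analogue of the Kolmogorov–Szegő formula for this problem. It determines the geometric mean of the optimal forecast variance within a factor $3.57$ for every system, stable or not, and it becomes exact as an effective dimension grows. For nonexpansive dynamics with well-conditioned process noise it also gives the mean squared error. When the coefficients perform a standard random walk and the observation noise is bounded, this error is $(e/4+o(1))d^2$. Among nonexpansive systems with isotropic noise, $4/e$ is asymptotically the largest factor by which the Kalman filter can beat the best constant-gain filter.

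## 1 Introduction

A standard way to describe a regression relationship that drifts is to let its coefficients follow linear dynamics:

$$
\beta_{t+1}=A\beta_t+w_t,\qquad y_t=x_t^\top\beta_t+\epsilon_t. \tag{1}
$$

Only the covariates $x_t\in\mathbb R^d$ and the labels $y_t$ are observed. Jadbabaie, Mania, Shah, and Sra [11] showed that, with i.i.d. Gaussian covariates, a stable $A$ can be recovered from two least squares fits. One of their reasons for estimating $A$ is that the Kalman filter can then forecast the labels.

We ask how good those forecasts are. The answer is the benchmark for any method that learns (1) in order to predict. It is not evident even for $A=I$, because the filter receives one number per step while the coefficients move in $d$ directions.

**Main result (informal).** *Let $\Sigma_w$ be the covariance of $w_t$, let $\sigma^2$ be the variance of $\epsilon_t$, and let the $x_t$ be i.i.d. $\mathcal N(0,I_d)$. The geometric mean of the optimal steady-state forecast variance is approximately*

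$$
v_\star=\min_{g>0}\ \frac1g\exp\left(\sigma^2g-1+\int_0^{2\pi}\log\det\big[(e^{i\omega}I-A)(e^{i\omega}I-A)^*+g\Sigma_w\big]\frac{d\omega}{2\pi}\right).
$$

*It always lies between $v_\star/3.57$ and $v_\star$. If $\|A\|\le1$ and $\Sigma_w$ is well conditioned, the optimal mean squared error is $(1+o(1))v_\star$ as $d\to\infty$, uniformly in $A$ and $\sigma$.*

The formal statements are in Section 2. Section 3 proves the determinant inequality behind them, which holds for every nondegenerate Gaussian coefficient process. Section 4 relates $v_\star$ to a fully observed system, and Section 5 compares the Kalman filter with constant-gain filters. Related work and open questions follow. The appendices contain the remaining proofs.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms and $\preceq$ for the positive semidefinite order. The $t$-th diagonal $d\times d$ block of a matrix $B$ is $B_{tt}$. Universal positive constants are denoted by $c$, and constants depending only on $\kappa$ by $c_\kappa$; their values can differ between occurrences. Throughout, $\xi\sim\mathcal N(0,1)$ and $\gamma:=-\mathbb E\log\xi^2=1.270\ldots$, so that $e^\gamma<3.57$.

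### 1.2 What makes the forecast error hard to compute?

Given the past data and $x_t$, the label $y_t$ is Gaussian with variance $v_t$, where

$$
v_t=\sigma^2+x_t^\top P_tx_t,\qquad P_{t+1}=A\Big(P_t-\frac{P_tx_tx_t^\top P_t}{v_t}\Big)A^\top+\Sigma_w. \tag{2}
$$

**Constant covariates.** If $x_t$ is constant and $A$ is stable, the Kolmogorov–Szegő formula gives $\lim\log v_t$ as the average logarithm of the spectral density of the labels. With i.i.d. covariates the labels are uncorrelated, and conditionally on the covariates they are not stationary. The classical formula therefore says nothing about (2).

**Slow drift.** When the coefficients move slowly relative to the observation noise, one can average (2) over $x_t$ [8]. For $A=\Sigma_w=I$ and small $\sigma$, replacing $x_tx_t^\top$ by its mean suggests $P_t\approx dI$ and $v_t\approx d^2$. We will see that this is wrong even as $d\to\infty$. Each observation removes nearly all the uncertainty in one direction, so the updates are not small.

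**Large random matrices.** The product of the $v_t$ is a random determinant. Standard approximations of such determinants require a bounded signal-to-noise ratio. Here the horizon tends to infinity before the dimension does, and the variance of $\beta_t$ may grow without bound.

## 2 The prediction formula

**Assumptions.** We take $x_t\sim\mathcal N(0,I_d)$, $w_t\sim\mathcal N(0,\Sigma_w)$, $\epsilon_t\sim\mathcal N(0,\sigma^2)$, and $\beta_0\sim\mathcal N(0,\Sigma_w)$, all independent, with $\Sigma_w\succ0$ and $\sigma>0$. The matrix $A$ is arbitrary.

The update (2) is monotone in $P_t$, and $P_1\succeq P_0=\Sigma_w$. Hence $P_{t+1}$ dominates a copy of $P_t$, and

$$
\ell:=\lim_{t\to\infty}\mathbb E\log v_t,\qquad \mathrm{MSE}:=\lim_{t\to\infty}\mathbb E v_t
$$

are limits of nondecreasing sequences. The optimal long-run logarithmic loss is $\frac12(\ell+\log2\pi e)$, and the optimal long-run squared loss is $\mathrm{MSE}$.

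**The formula.** Let $H(\omega)=(e^{i\omega}I-A)^*\Sigma_w^{-1}(e^{i\omega}I-A)$. For $g>0$ define

$$
\Phi(g)=\log\det\Sigma_w+\int_0^{2\pi}\log\det(H(\omega)+gI)\frac{d\omega}{2\pi},\qquad M(g)=\int_0^{2\pi}(H(\omega)+gI)^{-1}\frac{d\omega}{2\pi}.
$$

Thus $\Phi(g)$ equals the integral in the introduction. Put

$$
f(g)=\Phi(g)+\sigma^2g-\log g-1 .
$$

Since $H(\omega)\succ0$ for almost every $\omega$, the function $gf'(g)=g(\sigma^2+\operatorname{tr}M(g))-1$ increases strictly from $-1$ to $\infty$. So $f$ has a unique minimizer $g_\star$. We set

$$
v_\star=e^{f(g_\star)},\qquad \eta=g_\star\|M(g_\star)\|=\frac{\|M(g_\star)\|}{\sigma^2+\operatorname{tr}M(g_\star)} .
$$

We regard $1/\eta$ as the effective dimension.

**Theorem 1.** *For every $d$, $A$, $\Sigma_w\succ0$, and $\sigma>0$,*

$$
\log v_\star-\min\{\gamma,\ c\,\eta^{1/4}\}\ \le\ \ell\ \le\ \log v_\star .
$$

The upper bound has no error term. Neither bound involves a mixing time, so unit roots, Jordan blocks, and explosive modes are all allowed. Some gap is unavoidable in low dimension: for $d=1$, $A=0$, and $\sigma\to0$, the difference $\log v_\star-\ell$ tends to $\gamma-1\approx0.27$.

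Passing from $\ell$ to the mean squared error requires showing that $v_t$ concentrates. We do this for nonexpansive dynamics.

**Theorem 2.** *Suppose $d\ge2$, $\|A\|\le1$, and $\Sigma_w$ has condition number at most $\kappa$. Then, for every $\sigma>0$,*

$$
\big|\log(\mathrm{MSE}/v_\star)\big|\le c_\kappa\,d^{-1/8}.
$$

The formula can be evaluated for damped rotations, which model seasonality and include the random walk.

**Corollary 1.** *Fix $a\ge0$. Let $A=(1-a/d)U$ with $U$ orthogonal, let $\Sigma_w=I$, and suppose $\sigma^2/d^2\to s\in[0,\infty)$ as $d\to\infty$. Then*

$$
\frac{\mathrm{MSE}}{d^2}\to\min_{u>0}\frac{\exp\big(\sqrt{a^2+u}-a+su-1\big)}{u}.
$$

*For $s=0$ the limit is*

$$
\psi(a)=\frac{\exp(\sqrt{1+a^2}-a)}{2+2\sqrt{1+a^2}},\qquad\text{and in particular}\qquad\psi(0)=\frac e4 .
$$

*For $a<0$ the same limits hold with $e^\ell$ in place of $\mathrm{MSE}$.*

For $a>0$ and $s=0$, the labels have long-run variance asymptotic to $d^2/(2a)$. The fraction of it that the best forecaster explains therefore tends to $1-2a\psi(a)$, which is about $1/(2a)$ for large $a$. In this family, knowledge of $A$ has little predictive value until the memory of the system is comparable to its dimension.

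## 3 A meta-analysis of determinants with random rank-one blocks

In this section the dynamics play no role. Let $J\succ0$ be any $Td\times Td$ matrix, and put

$$
N=\sigma^{-2}\operatorname{diag}(x_0x_0^\top,\dots,x_{T-1}x_{T-1}^\top),\qquad D_J=\sigma^{2T}\det(J+N).
$$

If $(\beta_0,\dots,\beta_{T-1})$ is Gaussian with precision matrix $J$, then $D_J/\det J$ is the determinant of the conditional covariance of the labels. This is also the product of their one-step forecast variances.

For $z\in(0,\infty)^T$ let $G_z=\operatorname{diag}(z_0I_d,\dots,z_{T-1}I_d)$ and

$$
F_J(z)=\log\det(J+G_z)+\sum_t(\sigma^2z_t-\log z_t-1).
$$

The coefficients of the polynomial $\det(J+G_z)$ are sums of principal minors of $J$, so they are nonnegative. Hence $F_J$ is strictly convex and coercive in the variables $\log z_t$. Its minimizer $z^\star$ is characterized by

$$
z_t^\star\big(\sigma^2+\operatorname{tr}[(J+G_{z^\star})^{-1}]_{tt}\big)=1\quad\text{for all }t. \tag{3}
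$$

Write $F_J^\star=F_J(z^\star)$ and $\eta_J=\max_tz^\star_t\|[(J+G_{z^\star})^{-1}]_{tt}\|$. By (3), $\eta_J\le1$.

**Proposition 1.** *For every $J\succ0$,*

$$
F_J^\star-T\min\{\gamma,\ c\,\eta_J^{1/4}\}\ \le\ \mathbb E\log D_J\ \le\ F_J^\star .
$$

The upper bound comes from an inequality for a single observation.

**Lemma 1.** *If $x\sim\mathcal N(0,I_d)$, $M\succeq0$, and $s,g>0$, then*

$$
\mathbb E\log(s+x^\top Mx)\le\log\det(I+gM)+sg-\log g-1 .
$$

*Proof.* Write $W=s+x^\top Mx=s+\sum_i\lambda_i\xi_i^2$ with $\lambda_i>0$ and independent standard normal $\xi_i$. Let $\mu=\mathbb E[1/W]$. We first show that

$$
\mathbb E\frac{\lambda_i\xi_i^2}{W}\le\frac{\lambda_i\mu}{1+\lambda_i\mu}. \tag{4}
$$

Condition on the other coordinates, so that $W=\lambda_i(r^2+\xi_i^2)$ for some $r>0$. Let $R=\int_0^\infty e^{-ru-u^2/2}du$ be the Mills ratio. The identity $r/(r^2+\xi^2)=\int_0^\infty e^{-ru}\cos(\xi u)\,du$ gives

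$$
\mathbb E_{\xi_i}[\lambda_i/W]=R/r,\qquad \mathbb E_{\xi_i}[\lambda_i\xi_i^2/W]=1-rR .
$$

The conditional version of (4) is thus $1-rR\le R/(r+R)$. This is equivalent to Birnbaum's inequality $R^2+rR\ge1$ [3]. Averaging over the other coordinates and using the concavity of $u/(1+u)$ proves (4).

Summing (4) over $i$ gives

$$
1\le s\mu+\sum_i\frac{\lambda_i\mu}{1+\lambda_i\mu}.
$$

The minimizer $g_s$ of the right side of the lemma satisfies this relation with equality when put in place of $\mu$. Hence $g_s\le\mu$.

Let $\Delta(s)$ be the minimized right side of the lemma minus its left side. Then $\Delta'(s)=g_s-\mu\le0$. Also $\Delta(s)\ge\log s-\log(s+\operatorname{tr}M)$, which tends to zero as $s\to\infty$. Therefore $\Delta\ge0$. ∎

*Proof of Proposition 1.* Let $E_t$ be the projection onto block $t$, and let $N_t=E_tNE_t$. For $B\succ0$ and $M=[B^{-1}]_{tt}$,

$$
\sigma^2\det(B+N_t)=(\sigma^2+x_t^\top Mx_t)\det B,\qquad\det(B+z_tE_t)=\det(I+z_tM)\det B. \tag{5}
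$$

We abbreviate $D=D_J$ and $F^\star=F^\star_J$.

**Step 1: the upper bound.** Replace the blocks $N_t$ by $z_tE_t$ one at a time. At each stage let $B$ be $J$ plus all the current blocks other than the $t$-th, so that $B$ is independent of $x_t$. Lemma 1 and (5) then give $\mathbb E\log D\le F_J(z)$ for every $z$.

**Step 2: the first moment.** We use Gurvits's capacity argument [9] to show that

$$
\log\mathbb ED\ge F^\star. \tag{6}
$$

By (5), $\mathbb ED$ is obtained from $p(z)=\det(J+G_z)$ by applying the operation $p\mapsto(\sigma^2+\partial_t)p|_{z_t=0}$ for each $t$.

The polynomial $p$ has nonnegative coefficients, a positive constant term, and no zero with all $\operatorname{Im}z_t>0$. The operation preserves these properties. Indeed, on that domain $\partial_tp/p$ is a sum of terms $1/(z_t-\zeta)$ with $\operatorname{Im}\zeta\le0$, so it cannot equal $-\sigma^2$. Hurwitz's theorem then allows us to set $z_t=0$.

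Fix all variables but one at positive values. By Hurwitz's theorem again, the resulting univariate polynomial $q$ has only negative real roots. Hence $q(z)\le q(0)e^{bz}$ for $z>0$, where $b=q'(0)/q(0)$. At $z=1/(\sigma^2+b)$ this yields

$$
q(z)e^{\sigma^2z-1}/z\le\sigma^2q(0)+q'(0).
$$

Consequently the operation never decreases $\inf_{z>0}p(z)\prod_te^{\sigma^2z_t-1}/z_t$, where the product is over the remaining variables. This quantity starts at $e^{F^\star}$ and ends at $\mathbb ED$, which proves (6).

**Step 3: dependence on one covariate.** By (5), as a function of $x_t$ the ratio $Q=D/\mathbb E_{x_t}D$ is a convex combination of $1$ and squares of standard normal variables. Jensen's inequality gives

$$
-\gamma\le\mathbb E_{x_t}\log Q\le0,\qquad\mathbb E_{x_t}Q^2\le3,\qquad\mathbb E_{x_t}Q^{-1/4}\le\mathbb E|\xi|^{-1/2}<\infty. \tag{7}
$$

The same holds with $\mathbb E[D\mid x_0,\dots,x_t]$ in place of $D$. Telescoping, as in Barvinok [2], gives $\mathbb E\log D\ge\log\mathbb ED-\gamma T$. Together with (6), this is the first lower bound.

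Next let $Y_t=\log D-\mathbb E_{x_t}\log D$. By (7), $\mathbb E_{x_t}[Y_t^2\max(1,e^{Y_t})]\le c$. Taylor's theorem gives $\mathbb E_{x_t}e^{\theta Y_t}\le e^{c\theta^2}$ for $0\le\theta\le1$. The Doob martingale of $\log D$ has increments $\mathbb E[Y_t\mid x_0,\dots,x_t]$, which inherit this bound by Jensen's inequality. Thus

$$
\log\mathbb ED^\theta\le\theta\,\mathbb E\log D+c\theta^2T\qquad(0\le\theta\le1). \tag{8}
$$

**Step 4: the second moment.** Put $\delta=\sqrt{\eta_J}$ and $G=G_{z^\star}$. We bound $D$ by $D_{J+\delta G}$ and repeat the replacements of Step 1, with $z=z^\star$. Every matrix $B$ that occurs now satisfies $B\succeq J+\delta G\succeq\delta(J+G)$. Hence $\Lambda=z_t^\star[B^{-1}]_{tt}$ has norm at most $\eta_J/\delta=\delta$.

Let $s=\sigma^2z_t^\star$ and $u=s+\operatorname{tr}\Lambda$. Then

$$
\mathbb E_{x_t}(s+x_t^\top\Lambda x_t)^2=u^2+2\operatorname{tr}\Lambda^2\le(u+\delta)^2 .
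$$

Using $y\le e^{y-1}$, and $\log(1+\lambda)\ge\lambda/(1+\delta)$ for $0\le\lambda\le\delta$, we also have

$$
u+\delta\le(1+\delta)\exp\Big(\frac{u+\delta}{1+\delta}-1\Big)\le e^{2\delta}e^{s-1}\det(I+\Lambda).
$$

Each replacement therefore costs a factor of at most $e^{4\delta}$ in the second moment. After all of them the determinant is $\det(J+(1+\delta)G)$. By concavity and (3), its logarithm is at most $\log\det(J+G)+\delta T$. Hence

$$
\log\mathbb ED^2\le2F^\star+6\delta T. \tag{9}
$$

**Step 5: combining the moments.** Hölder's inequality gives

$$
(2-\theta)\log\mathbb ED\le\log\mathbb ED^\theta+(1-\theta)\log\mathbb ED^2 .
$$

Substituting (6), (8), and (9), we obtain $\mathbb E\log D\ge F^\star-(6\delta/\theta+c\theta)T$. The choice $\theta=\sqrt\delta=\eta_J^{1/4}$ completes the proof. ∎

## 4 Prediction with noisy observations of the whole state

Suppose that we observed $\beta_t+\mathcal N(0,g^{-1}I)$ at each step. The prediction covariance would follow the deterministic map

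$$
\mathcal R_g(Q)=A(Q^{-1}+gI)^{-1}A^\top+\Sigma_w .
$$

This map is monotone and bounded, so its iterates from $\Sigma_w$ increase to a fixed point $\Pi_g$. Every $Q\succ0$ with $\mathcal R_g(Q)\preceq Q$ satisfies $\Pi_g\preceq Q$. Appendix A verifies the classical identity

$$
\Phi(g)=\log\det(I+g\Pi_g). \tag{10}
$$

Thus $v_\star$ can be computed with an ordinary Riccati solver and a line search.

From now on, $\mathcal R_g$ and $\Pi_g$ refer to a system with $\|A\|\le1$ and process noise covariance $I$, unless we say otherwise. For such systems the prediction covariance grows at most like the square root of the observation noise variance.

**Lemma 2.** *Every eigenvalue $q$ of $\Pi_g$ satisfies $gq^2\le1+gq$, and hence $q\le1+g^{-1/2}$. For all $\lambda\ge1$,*

$$
\Pi_g\preceq\Pi_{g/\lambda^2}\preceq\lambda\Pi_g .
$$

Let $\varphi(g)=g(\sigma^2+\operatorname{tr}\Pi_g)$. Lemma 2 gives

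$$
\varphi(g)/\lambda^2\le\varphi(g/\lambda^2)\le\varphi(g)/\lambda\qquad(\lambda\ge1). \tag{11}
$$

So $\varphi$ is continuous and strictly increasing, and there is a unique $\bar g$ with $\varphi(\bar g)=1$. Define

$$
\bar v=1/\bar g=\sigma^2+\operatorname{tr}\Pi_{\bar g}.
$$

By Lemma 2, $d\le\bar v\le\sigma^2+d+d\sqrt{\bar v}$, and therefore $\bar v\le2\sigma^2+3d^2$. Up to lower-order terms, $\bar v$ is the answer suggested by averaging (2). The next lemma compares it with $v_\star$.

**Lemma 3.** *Suppose $d\ge2$, $\|A\|\le1$, and $I\preceq\Sigma_w\preceq\kappa I$. Compute $\Phi$, $g_\star$, and $v_\star$ from $\Sigma_w$. Then $g_\star\le4/(d-1)$, $0\le\Phi(g_\star)\le c_\kappa$, and*

$$
\frac{e}{4(1+cd^{-1/2})^2}\,\bar v\le v_\star\le\kappa\bar v .
$$

## 5 Constant-gain filters (LMS)

A common alternative to the Kalman filter drops the covariance recursion and uses a fixed gain matrix $K$:

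$$
\hat\beta_{t+1}=A\hat\beta_t+Kx_t(y_t-x_t^\top\hat\beta_t),\qquad\hat\beta_0=0 .
$$

For $A=I$ and scalar $K$, this is the least mean squares (LMS) algorithm [21]. Let $\mathrm{MSE}_{\rm cg}$ be the infimum over $K$ of its limiting mean squared forecast error.

**Theorem 3.** *Let $\Sigma_w=I$. If $\|A\|\le1$, then $\bar v\le\mathrm{MSE}_{\rm cg}\le(1+2d^{-1/2})^2\,\bar v$. Moreover,*

$$
\lim_{d\to\infty}\ \sup_{\|A\|\le1,\ \sigma>0}\ \frac{\mathrm{MSE}_{\rm cg}}{\mathrm{MSE}}=\frac4e .
$$

*The limit is attained by orthogonal $A$ with $\sigma=o(d)$.*

In high dimension, then, the covariance recursion reduces the error of such a system by at most $1-e/4\approx32\%$. It achieves this reduction for the isotropic random walk, even though all directions are alike in that model.

We record the calculation behind the theorem in a form that also serves for Theorem 2. Suppose the update is used with probability $p$, and the current error covariance is $Q$. Put $r=\sigma^2+\operatorname{tr}Q$. Since $\mathbb E[xx^\top Qxx^\top]=2Q+(\operatorname{tr}Q)I$, the next error covariance is

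$$
\mathcal L_{p,K}(Q)=AQA^\top-p(KQA^\top+AQK^\top)+pK(2Q+rI)K^\top+I .
$$

As a covariance update, this map is affine and monotone in $Q$. Completing the square shows that it is smallest at $K=AQ(2Q+rI)^{-1}$, where it equals

$$
A\big[Q-pQ^2(2Q+rI)^{-1}\big]A^\top+I. \tag{12}
$$

We compare this with $\mathcal R_h(Q)=A[Q-Q^2(Q+h^{-1}I)^{-1}]A^\top+I$, one eigenvalue of $Q$ at a time:

- **(a)** If $p=1$, then (12) dominates $\mathcal R_{1/r}(Q)$.
- **(b)** If $p=1$ and $1/h\ge r+\|Q\|$, then (12) is dominated by $\mathcal R_h(Q)$.
- **(c)** If $p\ge1/2$ and $1/h\ge5r$, then (12) is dominated by $\mathcal R_h(Q)$.

## 6 Related work

Recent statistical work on (1), and on autoregressions observed through random measurements, concerns the estimation of $A$ [6, 11, 16]. The filtering problem is older. Bougerol [5] studied the stationary regime of Riccati recursions with random coefficients. Widrow et al. [21] and Guo and Ljung [8] computed tracking errors under slow adaptation. Bounding the mean of a random Riccati recursion through a suboptimal gain, as we do in Appendix C, is a device used by Sinopoli et al. [18].

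The closest work is that of Vakili and Hassibi [19]. They derived Stieltjes transform equations for the limiting spectra of particular random Lyapunov and Riccati recursions, including those of recursive least squares and of certain Kalman filters. We are not aware of an earlier formula for (2) that covers general $A$ with a finite-dimensional guarantee, or of an earlier appearance of the constant $e/4$ in this problem.

The functional $F_J$ has the familiar form of a deterministic equivalent for a Gaussian mutual information [10, 20]. For i.i.d. signals, interpolation gives asymptotic upper bounds of this type [1]. In free probability, Mai and Speicher [13] expressed the determinant of a matrix-valued semicircular element through Gurvits's capacity; see also Kargin [12]. The contribution of Proposition 1 is an exact upper bound together with an error per observation that depends only on $\eta_J$. Related results on Gaussian estimators of the permanent use expansion assumptions to control small singular values [17].

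Several tools in our proofs are borrowed. Step 2 adapts Gurvits's proof of the van der Waerden bound [9], with the expected determinant written as in Marcus, Spielman, and Srivastava [14]. The constant $\gamma$ comes from Barvinok [2]. Combining a crude second moment bound with concentration goes back to Frieze [7]. Varying an erasure probability to obtain concentration, as in Appendix C, is in the spirit of Montanari [15].

## 7 Conclusion and open questions

The forecast error in (1) is described by a scalar minimization involving only the spectral data of the dynamics. The description is accurate within a universal factor for the geometric mean, and asymptotically exact when the effective dimension is large. It also identifies the largest advantage of the Kalman filter over constant gains for nonexpansive systems with isotropic noise. Several questions remain.

- We do not expect the exponents $1/4$ and $1/8$ to be optimal. What are the true rates, and what is the best universal constant in place of $\gamma$?
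- For expansive $A$ we have determined only the logarithmic loss. When does $v_\star$ also give the mean squared error?
- Does the formula hold for non-Gaussian covariates, and what replaces it when the covariates are correlated over time?

## Appendix A. Proof of Theorem 1

Here $A$ and $\Sigma_w\succ0$ are arbitrary. Write $|b|^2=b^\top\Sigma_w^{-1}b$. The precision matrix $J_T$ of $(\beta_0,\dots,\beta_{T-1})$ has quadratic form

$$
|b_0|^2+\sum_{t=1}^{T-1}|b_t-Ab_{t-1}|^2
$$

and determinant $(\det\Sigma_w)^{-T}$. Therefore

$$
\sum_{t<T}\log v_t=\log D_{J_T}+T\log\det\Sigma_w. \tag{13}
$$

### A.1 Closing the time axis into a circle

To identify the minimizer in Proposition 1, we make all times equivalent. Define $\tilde J_T$ by replacing $|b_0|^2$ with $|b_0+Ab_{T-1}|^2$. The vectors $b_t=e^{i\omega t}b$ with $e^{i\omega T}=-1$ block diagonalize $\tilde J_T$, and the blocks are $H(\omega)$. It follows that

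$$
\Phi_T(g):=\log\det\Sigma_w+T^{-1}\log\det(\tilde J_T+gI)
$$

is a Riemann sum for $\Phi(g)$. Likewise, every diagonal block of $(\tilde J_T+gI)^{-1}$ equals the corresponding Riemann sum $M_T(g)$ for $M(g)$. Both sums converge locally uniformly in $g>0$.

Let $E$ be the matrix of the form $|Ab_{T-1}|^2$. Each of $J_T+E$ and $\tilde J_T+E$ is dominated by three times the other, and their difference has rank at most $2d$. So, for every $B\succeq0$,

$$
\frac{\det(\tilde J_T+B)}{\det(J_T+B)}\le9^d\,\frac{\det(J_T+E+B)}{\det(J_T+B)}=9^d\det\Big(I+\Sigma_w^{-1}A\,[(J_T+B)^{-1}]_{T-1,T-1}\,A^\top\Big). \tag{14}
$$

For $B\succ0$ the same holds with $J_T$ and $\tilde J_T$ exchanged. When $B=gI$, the right side is bounded uniformly in $T$ in both cases. Hence

$$
\log\det\Sigma_w+T^{-1}\log\det(J_T+gI)\to\Phi(g). \tag{15}
$$

The innovations factorization for the fully observed system writes the left side as $T^{-1}\sum_{t<T}\log\det(I+g\mathcal R_g^t(\Sigma_w))$. This proves (10).

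### A.2 Applying the meta-analysis

For the upper bound, use $\mathbb E\log D_{J_T}\le F_{J_T}(g_\star,\dots,g_\star)$. By (13) and (15), $\ell\le f(g_\star)=\log v_\star$. In particular, $\ell$ is finite.

For the lower bound, take $B=N$ in (14). The block appearing there is the covariance of $\beta_{T-1}$ given the first $T$ observations. The right side is therefore $9^d\det P_T/\det\Sigma_w$. Conditionally on $P_T$, we have $v_T\ge\|P_T\|\xi^2$ for a standard normal $\xi$. Thus $\mathbb E\log\det P_T\le d(\ell+\gamma)$, and

$$
\mathbb E\log D_{J_T}\ge\mathbb E\log D_{\tilde J_T}-O(1)\qquad(T\to\infty). \tag{16}
$$

The matrix $\tilde J_T$ is positive definite unless $A$ has an eigenvalue $\lambda$ with $\lambda^T=-1$. We exclude this by restricting $T$ to common multiples of the orders of those eigenvalues that are roots of unity.

Let $g_T$ solve $g(\sigma^2+\operatorname{tr}M_T(g))=1$. The constant vector with entries $g_T$ satisfies (3), so it minimizes $F_{\tilde J_T}$. Monotonicity of the equation and convergence of the Riemann sums give

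$$
g_T\to g_\star,\qquad \log\det\Sigma_w+T^{-1}F^\star_{\tilde J_T}\to\log v_\star,\qquad\eta_{\tilde J_T}\to\eta .
$$

Apply Proposition 1 to $\tilde J_T$, use (13) and (16), and divide by $T$. The lower bound follows. ∎

## Appendix B. Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Let $q_g=\frac12+\sqrt{\frac14+\frac1g}$ be the positive root of $gq^2=1+gq$. Since $AA^\top\preceq I$,

$$
\mathcal R_g(q_gI)\preceq\Big(\frac{q_g}{1+gq_g}+1\Big)I=q_gI .
$$

Thus $\Pi_g\preceq q_gI$, which proves the first statement.

The inequality $\Pi_g\preceq\Pi_{g/\lambda^2}$ holds because $\mathcal R_g$ decreases in $g$. For the other inequality, every eigenvalue $q$ of $\Pi_g$ satisfies

$$
\frac q{1+gq/\lambda}-\frac q{1+gq}=\Big(1-\frac1\lambda\Big)\frac{gq^2}{(1+gq)(1+gq/\lambda)}\le1-\frac1\lambda .
$$

Consequently

$$
\mathcal R_{g/\lambda^2}(\lambda\Pi_g)=\lambda A\big(\Pi_g^{-1}+\tfrac g\lambda I\big)^{-1}A^\top+I\preceq\lambda(\Pi_g-I)+(\lambda-1)I+I=\lambda\Pi_g ,
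$$

and so $\Pi_{g/\lambda^2}\preceq\lambda\Pi_g$. ∎

*Proof of Lemma 3.* Since $H(\omega)\preceq4I$, we have $1\ge g_\star\operatorname{tr}M(g_\star)\ge dg_\star/(4+g_\star)$. Thus $g_\star\le4/(d-1)$.

The integral in the introduction is monotone in $\Sigma_w$. By (10) for process noise $I$,

$$
0\le\log\det(I+g\Pi_g)\le\Phi(g)\le\log\det(I+\kappa g\Pi_{\kappa g}).
$$

The last inequality gives $f(\bar g/\kappa)\le\varphi(\bar g)+\log(\kappa\bar v)-1=\log(\kappa\bar v)$. Hence $v_\star\le\kappa\bar v$.

Let $\varepsilon=g_\star+\sqrt{g_\star}\le cd^{-1/2}$ and $r=g_\star/\bar g$. By Lemma 2, $g_\star\|\Pi_{g_\star}\|\le\varepsilon$, so $\Phi(g_\star)+\sigma^2g_\star\ge\varphi(g_\star)/(1+\varepsilon)$. By (11), $\varphi(g_\star)\ge\min(r,\sqrt r)$. Therefore

$$
\log\kappa\ \ge\ \log\frac{v_\star}{\bar v}\ \ge\ \frac{\min(r,\sqrt r)}{1+\varepsilon}-\log r-1 .
$$

The right side is minimized at $\sqrt r=2(1+\varepsilon)$, where it equals $\log\big(e/(4(1+\varepsilon)^2)\big)$. This proves the lower bound on $v_\star$. The same display forces $r\le c_\kappa$, and so

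$$
\Phi(g_\star)\le1+\log(g_\star v_\star)\le1+\log(\kappa r)\le c_\kappa .\qquad∎
$$

## Appendix C. Proof of Theorem 2

Multiplying $\Sigma_w$ and $\sigma^2$ by the same number multiplies $v_t$ and $v_\star$ by that number. We may therefore assume $I\preceq\Sigma_w\preceq\kappa I$.

### C.1 Lower bounding the effective dimension

Let $\mathcal J$ be the operator on $\ell^2(\mathbb Z;\mathbb R^d)$ with quadratic form $\sum_t|b_{t+1}-Ab_t|^2$. Its symbol is $H$, so $M(g)=[(\mathcal J+gI)^{-1}]_{00}$.

Put $u_t=b_{t+1}-Ab_t$. Since $\|A\|\le1$, we have $\|b_{t+1}\|-\|b_t\|\le\|u_t\|$. Hence

$$
\|b_0\|^2=\sum_{t<0}\big(\|b_{t+1}\|^2-\|b_t\|^2\big)\le2\|u\|_{\ell^2}\|b\|_{\ell^2}\le\sqrt{\kappa/g}\ \langle b,(\mathcal J+gI)b\rangle .
$$

This says that $\|M(g)\|\le\sqrt{\kappa/g}$. By Lemma 3, $\eta\le2\sqrt{\kappa/(d-1)}$. Theorem 1 and Jensen's inequality now give

$$
\log\mathrm{MSE}\ge\ell\ge\log v_\star-c_\kappa d^{-1/8}.
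$$

For the upper bound we keep each observation independently with probability $p\in[1/2,1]$. Let $P_{t,p}$ be the prediction covariance based on the retained observations, and let $V_{t,p}=\sigma^2+x_t^\top P_{t,p}x_t$. Discarding data increases posterior covariances, so $V_{t,p}\ge v_t$. We will find $p$ close to one for which $V_{t,p}$ concentrates.

### C.2 Bounding the moments of the covariance

We claim that, for all $t$ and all $p\in[1/2,1]$,

$$
\mathbb EV_{t,p}\le24\kappa\bar v,\qquad S_t(p):=\mathbb E\operatorname{tr}(P_{t,p}^2)\le c_\kappa\bar v^{3/2}. \tag{17}
$$

Let $P_t^{\rm e}$ and $P_t^{\rm o}$ use only the retained observations at even and odd times, respectively. These matrices are independent, because each depends only on the covariates and retention indicators of its own parity. Both dominate $P_{t,p}$. It suffices to prove

$$
\mathbb EP_t^{\rm e}\preceq24\kappa\Pi_{\bar g},\qquad \mathbb EP_t^{\rm o}\preceq24\kappa\Pi_{\bar g}. \tag{18}
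$$

Indeed, (18) gives the first bound in (17) directly. For the second, use $\operatorname{tr}(P_{t,p}^2)\le\operatorname{tr}(P_t^{\rm e}P_t^{\rm o})$, independence, and $\operatorname{tr}(\Pi_{\bar g}^2)\le(1+\sqrt{\bar v})\bar v$.

By monotonicity and homogeneity in $(\Sigma_w,\sigma^2)$, we need only prove (18) for $\Sigma_w=I$ and $\kappa=1$. Let $g=\bar g/64$, $\Pi=\Pi_g$, and $Q=2\Pi+I$. Lemma 2 and (11) give

$$
Q\preceq3\Pi\preceq24\Pi_{\bar g},\qquad5(\sigma^2+\operatorname{tr}Q)\le15\varphi(g)/g\le2/g .
$$

Consider first a time of the chosen parity, and suppose the mean covariance is at most $Q$. The Kalman update is at least as good as any fixed gain. By (c) of Section 5, the next mean covariance is at most

$$
\mathcal R_{g/2}(2\Pi+I)\preceq\mathcal R_{g/2}(2\Pi)+I=2\Pi .
$$

The inequality holds because $q\mapsto q/(1+gq/2)$ is $1$-Lipschitz and $AA^\top\preceq I$.

At a time of the other parity, a mean covariance of at most $2\Pi$ becomes at most $2A\Pi A^\top+I$. Lemma 2 gives $\Pi\preceq(\Pi^{-1}+gI)^{-1}+I$, so $A\Pi A^\top\preceq\Pi$. The new mean covariance is therefore at most $Q$.

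The initial covariance is $I\preceq2\Pi$, so (18) follows by induction.

### C.3 Bounding the variance

Fix $t$ and write $P=P_{t,p}$. Let $P^{(s)}$ be the same covariance with observation $s$ discarded. The difference $\Delta_s=P^{(s)}-P$ is positive semidefinite and has rank at most one. Thus

$$
(\operatorname{tr}\Delta_s)^2=\operatorname{tr}(\Delta_s^2)\le\operatorname{tr}\big((P^{(s)})^2\big)-\operatorname{tr}(P^2).
$$

The Efron–Stein inequality [4, Theorem 3.1] states that a function $Z$ of independent inputs satisfies $\operatorname{Var}Z\le\sum_s\mathbb E(Z-Z_s)^2$ whenever $Z_s$ does not depend on input $s$. We apply it with input $s$ consisting of $x_s$ and its retention indicator:

$$
\operatorname{Var}(\operatorname{tr}P)\le\sum_{s<t}\mathbb E\Big[\operatorname{tr}\big((P^{(s)})^2\big)-\operatorname{tr}(P^2)\Big]=-p\,S_t'(p).
$$

The equality follows by differentiating the product Bernoulli law in $p$.

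Let $0<\delta\le1/2$. By the mean value theorem, some $p\in[1-\delta,1]$ satisfies $-S_t'(p)\le S_t(1-\delta)/\delta$. For this $p$, which may depend on $t$, (17) gives

$$
\operatorname{Var}V_{t,p}=\operatorname{Var}(\operatorname{tr}P)+2S_t(p)\le c_\kappa\bar v^{3/2}/\delta. \tag{19}
$$

### C.4 Putting it all together

Fix any $p\in[1/2,1]$. Apply Step 1 of Proposition 1 to the retained times only, with $z_t=g_\star$. Adding $g_\star E_t$ at the other times can only increase the determinant. The retention indicator at time $t$ is independent of $V_{t,p}$, so

$$
p\sum_{t<T}\mathbb E\log V_{t,p}\le T\log\det\Sigma_w+\log\det(J_T+g_\star I)+pT(\sigma^2g_\star-\log g_\star-1).
$$

As in Section 2, the summands are nondecreasing in $t$. By (15) and Lemma 3, for every $t$,

$$
\mathbb E\log V_{t,p}\le\log v_\star+\frac{1-p}p\Phi(g_\star)\le\log v_\star+c_\kappa(1-p). \tag{20}
$$

Now fix $t$ and choose $p$ as in (19). Put $V=V_{t,p}$ and $m=\mathbb EV\ge\mathbb Ev_t$. If $m\le v_\star$, the desired bound on $\mathbb Ev_t$ already holds. Otherwise Lemma 3 gives $m\ge c\bar v$, and

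$$
\tau^2:=\operatorname{Var}(V)/m^2\le c_\kappa d^{-1/2}/\delta .
$$

We have $\log(1/y)\le2|y-1|$ for $y\ge1/2$, and $\mathbb P(V<m/2)\le4\tau^2$. The Cauchy–Schwarz inequality yields

$$
\log m-\mathbb E\log V\le2\tau+2\tau\big(\mathbb E\log_+^2(m/V)\big)^{1/2}\le c_\kappa\tau\log d .
$$

The last step uses $m\le c_\kappa(\sigma^2+d^2)$ and $V\ge\sigma^2+\|x_t\|^2$. These imply $m/V\le c_\kappa(1+d^2/\xi^2)$, with $\xi$ the first coordinate of $x_t$.

Combining this with (20), we find

$$
\log\mathbb Ev_t\le\log v_\star+c_\kappa\big(\delta+\delta^{-1/2}d^{-1/4}\log d\big).
$$

With $\delta=d^{-1/6}/2$, the error is at most $c_\kappa d^{-1/6}\log d\le c_\kappa d^{-1/8}$, uniformly in $t$. Letting $t\to\infty$ completes the proof. ∎

## Appendix D. Proofs of Corollary 1 and Theorem 3

*Proof of Corollary 1.* Put $\rho=1-a/d$. Diagonalizing $U$ and translating $\omega$ in each coordinate gives

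$$
\Phi(g)=d\log\frac{1+\rho^2+g+\sqrt{((1-\rho)^2+g)((1+\rho)^2+g)}}2 .
$$

The same calculation shows that $M(g)$ is a multiple of the identity, so $\eta\le1/d$. For fixed $u>0$ and any real $a$,

$$
f(u/d^2)-\log d^2\to\sqrt{a^2+u}-a+su-\log u-1 .
$$

These functions are convex in $\log u$ and the limit is coercive, so their minima converge. For $s=0$ the minimizer satisfies $\sqrt{a^2+u}=1+\sqrt{1+a^2}=u/2$, which gives $\psi(a)$. The conclusion follows from Theorem 2 when $a\ge0$, and from Theorem 1 when $a<0$. ∎

*Proof of Theorem 3.* For a fixed gain, the error covariances satisfy $Q_0=I$ and $Q_{t+1}=\mathcal L_{1,K}(Q_t)$, so they are nondecreasing. Suppose their limit $Q$ is finite. The limiting forecast error is then $r=\sigma^2+\operatorname{tr}Q$. By (a), $Q\succeq\mathcal R_{1/r}(Q)$, and hence $Q\succeq\Pi_{1/r}$. It follows that $\varphi(1/r)\le1$, that is, $r\ge\bar v$.

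For the upper bound, let $\lambda=1+\bar g\|\Pi_{\bar g}\|$, which is at most $1+2d^{-1/2}$ by Lemma 2. Put $h=\bar g/\lambda^2$ and $Q=\Pi_h$. Lemma 2 gives

$$
\sigma^2+\operatorname{tr}Q+\|Q\|\le\lambda(\bar v+\|\Pi_{\bar g}\|)=\lambda^2\bar v=1/h .
$$

By (b), some gain satisfies $\mathcal L_{1,K}(Q)\preceq Q$. For that gain $Q_t\preceq Q$ for all $t$, so $\mathrm{MSE}_{\rm cg}\le\lambda^2\bar v$.

Theorem 2 and Lemma 3 now give $\mathrm{MSE}_{\rm cg}/\mathrm{MSE}\le4/e+cd^{-1/8}$, uniformly in $A$ and $\sigma$.

Finally, let $A$ be orthogonal. Then $\Pi_g=q_gI$, so

$$
\bar v=\sigma^2+d\Big(\tfrac12+\sqrt{\tfrac14+\bar v}\Big).
$$

When $\sigma=o(d)$ this gives $\mathrm{MSE}_{\rm cg}\sim\bar v\sim d^2$, while Corollary 1 gives $\mathrm{MSE}\sim ed^2/4$. The ratio tends to $4/e$. ∎
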